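# Recovery time of rate-limited projection algorithms in uncertain over-actuated systems: Order-sharp bounds for constant commands and small rate limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a projection algorithm can restore an adaptive control allocator after an actuator fault. The command is constant, the parameter rate limit is small, and the error weighting is symmetric, as it is when the reference model matrix is a multiple of the identity. With $r$ control axes, every algorithm that preserves the sign of each parameter update needs, in the worst case, at least $r$ times the minimum recovery time, even if it knows the fault. The conventional operator with a clipped input and slowly expanding bounds achieves the factor $30r$. It needs only the instant of the fault and room for $3/2$ of the required parameter change. With fixed bounds of width $W$, rate limit $\rho$, and an ideal parameter at distance $\mu$ from the bounds, the same operator recovers asymptotically within $2r(W/\rho)\ln(W/\mu)$. For $r\ge2$ and small projection tolerances, an example shows that this order is exact.

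## 1. Introduction

Actuator rate limits restrict how quickly a control system can respond to a fault. In an over-actuated system, this response is the task of the control allocator. When actuator effectiveness is unknown, the allocation matrix can be adapted online (Tohidi, Yildiz, & Kolmanovsky, 2019), with a projection operator keeping its entries bounded (Lavretsky & Gibson, 2011). Tohidi and Yildiz (2020) modify this operator so that the rates of the entries are bounded as well. Their performance statement concerns the ultimate error, and leaves open how long recovery takes.

Under a small rate limit, a clipped adaptive law behaves like a sign gradient flow. Finite-time convergence of such flows is studied by Cortés (2006) and Leplat et al. (2025), and extinction times of homogeneous gradient flows are bounded by Bungert and Burger (2019). These estimates involve a smallest eigenvalue or a similar coercivity constant, which can degenerate when actuators lose effectiveness. The closest result in spirit is due to Gupta, Balakrishnan and Ramdas (2021). They bound the Euclidean length of the ordinary gradient flow of a quadratic in terms of its dimension, and prove sharpness using geometrically separated scales. That result concerns a single flow without rate limits.

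The question addressed here is: "How close to the minimum recovery time can any modification of the projection algorithm come?" For constant commands, symmetric error weighting and small rate limits, we give three answers.

1. No sign-preserving algorithm guarantees a factor below the number $r$ of control axes. This covers the conventional operator, the modified operator, clipping, normalization and all time-varying positive diagonal gains.
2. A projection algorithm whose bounds expand from the instant of the fault guarantees the factor $30r$, if the magnitude limits leave enough room. The factor is independent of the number of actuators and of the severity of the fault. For relative accuracy $\eta\le1/20$, the optimal factor has order $\min\{r,\ln(1/\eta)\}$.
3. For the clipped conventional operator with fixed bounds, magnitude saturation contributes a further factor, logarithmic in the distance of the ideal parameter from the bounds. For small projection tolerances, this factor occurs already with two axes.

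Several ingredients are borrowed. Besides scale separation, we use expanding truncation sets, which are classical in stochastic approximation (Chen & Zhu, 1986), and the trace inequality behind the bound of Welch (1974). The descent estimate is analogous to that for conditional gradient methods with an interior solution (Beck & Teboulle, 2004), and the $\ln(1/\eta)$ part of our upper bounds is of this known type. The contributions are the bounds in terms of $r$ and the matching examples.

Section 2 collects preliminaries, and Section 3 states the problem. The bounds are proved in Section 4. Section 5 applies them to the ADMIRE aircraft model and to plants with one redundant actuator. Section 6 gives a summary.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_{\max}$ for the largest absolute entry. The function $\operatorname{sat}_\rho$ clips its argument to $[-\rho,\rho]$. Statements about derivatives of Lipschitz functions hold almost everywhere (a.e.). Recall that such a derivative vanishes a.e. on each level set.

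Fix a centre $\theta^c\in\mathbb R^{r\times m}$, a half-width $\beta>0$ and a tolerance $\zeta\in(0,\beta)$. With $\Delta=\theta-\theta^c$, the conventional element-wise operator is the locally Lipschitz map

$$
\operatorname{Proj}(\theta_{ij},y)=\begin{cases}y(1-f_{ij})&\text{if } f_{ij}>0,\ y\Delta_{ij}>0,\\ y&\text{otherwise,}\end{cases}
\qquad f_{ij}=\frac{\Delta_{ij}^2-(\beta-\zeta)^2}{\zeta(2\beta-\zeta)}. \tag{1}
$$

**Lemma 2.1.** *If $|\Delta_{ij}|\le\beta$, then $\operatorname{Proj}(\theta_{ij},y)=\alpha y$ with*

$$
\frac{\beta-\Delta_{ij}\operatorname{sgn}y}{2\beta}\le\alpha\le1 .
$$

*If $|\Delta_{ij}|\ge\beta$, then $\Delta_{ij}\operatorname{Proj}(\theta_{ij},y)\le0$.*

*Proof.* Only the first case of (1) needs checking. There $|\Delta_{ij}|>\beta-\zeta$ and

$$
1-f_{ij}=\frac{\beta-|\Delta_{ij}|}{\zeta}\cdot\frac{\beta+|\Delta_{ij}|}{2\beta-\zeta}.
$$

The second factor exceeds one and $\zeta<2\beta$, which gives both claims. ∎

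**Lemma 2.2.** *If a square matrix $H$ has nonpositive off-diagonal entries and $H+H^T$ is positive definite, then there is a vector $z$ such that $z$ and $Hz$ have positive entries.*

*Proof.* The eigenvalues of $H$ have positive real parts. The claim is then one of the equivalent characterizations of nonsingular M-matrices (Berman & Plemmons, 1994, Chapter 6, Theorem 2.3). ∎

## 3. Problem statement

Consider the allocator of Tohidi and Yildiz (2020),

$$
u=\theta^Tv,\qquad \varepsilon=B\Lambda u-v,\qquad \dot e=A_me+\varepsilon,\qquad Y=-ve^TPB. \tag{2}
$$

Here $B=[b_1,\dots,b_m]\in\mathbb R^{r\times m}$ has rank $r$, and the unknown effectiveness matrix $\Lambda=\operatorname{diag}(\lambda_j)$ is positive. The matrix $A_m$ is Hurwitz, and $A_m^TP+PA_m=-Q$ with $P,Q$ symmetric positive definite.

A fault occurs at $t=0$. Afterwards, $\Lambda$ and the command $v\ne0$ are constant, and $\varepsilon(0)\ne0$. We call $(B,\Lambda,v,\theta(0),e(0))$ an *instance*.

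A Lipschitz parameter trajectory is of *projection type* if

$$
|\dot\theta_{ij}|\le\rho,\qquad \dot\theta_{ij}Y_{ij}\ge0\qquad\text{for all } i,j. \tag{3}
$$

The rule producing it may have memory, may couple the entries, and may even use $\Lambda$. The modified operator $\operatorname{Proj}_m$ of Tohidi and Yildiz multiplies $Y_{ij}$ by a number in $[0,1]$ and vanishes outside a prescribed interval of $Y_{ij}$. It therefore satisfies (3) when that interval is matched to $\rho$ and to the adaptation gain.

The *error weighting* is $S=-PA_m^{-1}$. Since $S+S^T=A_m^{-T}QA_m^{-1}$, the formula $|x|=(x^TSx)^{1/2}$ defines a norm on $\mathbb R^r$. If $A_m$ is a multiple of the identity, then $S$ is symmetric. For symmetric $S$ we write $\langle x,y\rangle=x^TSy$.

Let $\Theta^*=\{\theta:B\Lambda\theta^Tv=v\}$ be the set of ideal parameters. For $0<\eta<1$, define

$$
T^*=\frac1\rho\min_{\theta^*\in\Theta^*}\|\theta^*-\theta(0)\|_{\max},\qquad
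T_\eta=\sup\{t:|\varepsilon(t)|>\eta|\varepsilon(0)|\}.
$$

Thus $T^*$ is the least time in which any rate-limited parameter path removes the error, and $T_\eta$ is the settling time of the given trajectory.

**Problem statement:** How small can $T_\eta/T^*$ be kept, uniformly over instances, by trajectories satisfying (3), and what is the effect of magnitude bounds?

We study the regime $\rho\to0$, in which the rate limit governs the transient. By rescaling time, this also describes a fixed rate limit with a fast reference model and a high gain. Thresholds on $\rho$ and constants in $O(\cdot)$ may depend on the instance, the design matrices and $\eta$.

**Remark 1.** We do not use the ultimate bound in Theorem 4.5 of Tohidi and Yildiz (2020). It relies on $Y$ staying in its prescribed interval, which can fail. Take $r=m=1$, $B=\Lambda=P=v=1$, $A_m=-1$, $\theta(0)=2$ and $e(0)=0$, with unit gain, wide magnitude bounds and the interval $[-\rho,\rho]$. Then $Y=-e$ leaves the interval in time $O(\rho)$. The operator $\operatorname{Proj}_m$ vanishes from then on, and $e\to1-O(\rho^2)$. For this reason, our upper bounds use clipping.

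## 4. Recovery time of projection algorithms

We first show that, under a small rate limit, $Pe$ follows $S\varepsilon$.

**Lemma 4.1.** *For each instance there are $C$ and $t_\rho=O(\ln(1/\rho))$ such that, for $\rho<1$, every trajectory with $|\dot\theta_{ij}|\le\rho$ satisfies $\|Pe-S\varepsilon\|\le C\rho$ for $t\ge t_\rho$.*

*Proof.* The vector $z=e+A_m^{-1}\varepsilon$ satisfies $Pz=Pe-S\varepsilon$ and $\dot z=A_mz+A_m^{-1}\dot\varepsilon$. Since $\dot\varepsilon=O(\rho)$ and $A_m$ is Hurwitz, $\|z(t)\|=O(\rho+\exp(-ct))$ for some $c>0$. ∎

### 4.1. A lower bound for all projection algorithms

The obstruction is a chain of actuators in which each one receives the wrong sign until its predecessor has almost finished. We say that $B$ *contains a chain of length $n$* if, after reordering and changing signs of columns, $b_1,\dots,b_n$ are linearly independent and $H_{kl}=b_k^TSb_l$ satisfies

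$$
H_{kl}\le0\quad(k\ne l,\ \ k,l\le n),\qquad H_{k,k-1}<0\quad(2\le k\le n). \tag{4}
$$

Sign changes are harmless, because negating both $b_j$ and the $j$th column of $\theta$ preserves $\varepsilon$ and (3).

**Theorem 4.2.** *Suppose that $B$ contains a chain of length $n$, and let $R<n$. There are an instance with this $B$ and $0<\Lambda\le I$, and numbers $\eta,\rho_0>0$, such that for $\rho\le\rho_0$ every trajectory of projection type has $T_\eta\ge RT^*$.*

*Proof.* Choose $\delta\in(0,1)$ with $R<n(1-\delta)$. Choose $1=\lambda_1\ge\dots\ge\lambda_n>0$ such that

$$
H_{kk}\lambda_k<\delta\,|H_{k,k-1}|\,\lambda_{k-1}\qquad(2\le k\le n). \tag{5}
$$

Give the other actuators a common small effectiveness $\lambda_0$. Set $v=b_1$, $e(0)=0$ and $\theta(0)=vu(0)^T/\|v\|^2$, where $u(0)=(2,1,\dots,1,0,\dots,0)^T$ has $n$ nonzero entries.

Put $w_1=u_1-1$ and $w_k=u_k$ for $2\le k\le n$, and let a prime denote differentiation in $s=\rho\|v\|_1t$. Then $w_k(0)=1$ and $|u_j'|\le1$. All $w_k$ can be brought to zero simultaneously by $s=1$, so $T^*\le1/(\rho\|v\|_1)$. For $s\le n$,

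$$
\varepsilon=\sum_{l\le n}\lambda_lw_lb_l+O(\lambda_0). \tag{6}
$$

Let $g_k=b_k^TPe$. By (3), $\dot u_kg_k=-\sum_i\dot\theta_{ik}Y_{ik}\le0$, so $g_k<0$ implies $w_k'\ge0$. Put $s_0=\rho\|v\|_1t_\rho$. Lemma 4.1 and (6) give

$$
\Big|g_k-\sum_{l\le n}H_{kl}\lambda_lw_l\Big|\le\nu\qquad\text{on }[s_0,n].
$$

Both $\nu$ and $s_0$ can be made arbitrarily small, uniformly over trajectories, by choosing first $\lambda_0$ and then $\rho_0$.

We first exclude overshoot. Take $z$ from Lemma 2.2, and let $D(s)=\max_l(-\lambda_lw_l/z_l)$. At any maximizing index $k$, (4) gives $g_k\le-D\,(Hz)_k+\nu$. Hence $D'\le0$ wherever $D>\nu/\min_k(Hz)_k$. Since $D(s_0)<0$, it follows that $w_l\ge-O(\nu)$ on $[s_0,n]$ for all $l$.

Consequently, whenever $w_{k-1}\ge\delta$ and $w_k\le1$ on this interval,

$$
g_k\le H_{kk}\lambda_k-\delta|H_{k,k-1}|\lambda_{k-1}+O(\nu)<0. \tag{7}
$$

Put $\ell=1-\delta-s_0$. We claim that $w_k>\delta$ on $[0,k\ell)$. For $k=1$ this follows from $|w_1'|\le1$. Suppose that it holds for $k-1$. By (7), during $[s_0,(k-1)\ell]$ the function $w_k$ cannot decrease while it is at most one. Thus $w_k\ge1-s_0$ on $[0,(k-1)\ell]$, and $|w_k'|\le1$ gives the claim for $k$.

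Let $h>0$ be the distance, in the norm $|\cdot|$, from $b_n$ to the span of $b_1,\dots,b_{n-1}$. By (6), $|\varepsilon|\ge\delta\lambda_nh-O(\lambda_0)$ on $[0,n\ell)$. The vector $\varepsilon(0)$ does not depend on $\lambda_0$. Hence any

$$
0<\eta<\delta\lambda_nh/|\varepsilon(0)| \tag{8}
$$

gives $T_\eta\ge n\ell T^*\ge RT^*$ once $\lambda_0$ and $\rho_0$ are small. ∎

The next corollary shows that chains exist for every weighting, and quantifies the accuracy.

**Corollary 4.3.**

*(a) For every compact set of symmetric weightings, there is a single $B$ that contains a chain of length $r$ for each of them. Without symmetry, the same holds with length $\lceil r/2\rceil$.*

*(b) If $S$ is symmetric, $1\le n\le r$ and $\eta\le20^{-n}$, there is an instance in which every trajectory of projection type has $T_\eta\ge nT^*/2$ for small $\rho$.*

*Proof.* (a) An $n$-dimensional inner product space has a basis with Gram matrix $I-\mathbf 1\mathbf 1^T/(n+1)$, whose off-diagonal entries are negative. For symmetric $S$, apply this to $\mathbb R^r$. Otherwise, apply it to a subspace of dimension $\lceil r/2\rceil$ on which the skew-symmetric form $S-S^T$ vanishes. The strict inequalities persist in a neighbourhood of $S$. Take a finite cover, and let the columns of $B$ include all the corresponding bases.

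(b) Choose the chain so that $H$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-1/4$. Its eigenvalues lie in $[1/2,3/2]$. Then (5) holds with $\delta=1/4$ and $\lambda_k=20^{1-k}$. Moreover, $h\ge2^{-1/2}$ and $|\varepsilon(0)|\le1.3$, so (8) holds. ∎

### 4.2. Projection with expanding bounds

From now on, $S$ is symmetric. Let $\beta(t)>0$ be Lipschitz and nondecreasing, let $\zeta/\beta$ be constant, and let the gains $\gamma_i>0$ be fixed. Consider

$$
\dot\theta_{ij}=\operatorname{Proj}\big(\theta_{ij},\operatorname{sat}_\rho(\gamma_iY_{ij})\big),\qquad \|\theta(0)-\theta^c\|_{\max}\le\beta(0). \tag{9}
$$

The right-hand side is locally Lipschitz. By Lemma 2.1, the unique solution exists for all time and satisfies both (3) and $\|\theta-\theta^c\|_{\max}\le\beta$.

The dimension enters through the following lemma. An error that remains correlated with its past values must decay quickly, and $\mathbb R^r$ has limited room for uncorrelated directions.

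**Lemma 4.4.** *Let $x:[0,L]\to\mathbb R^r\setminus\{0\}$ be Lipschitz and let $\kappa>0$. Suppose that, for every $\sigma$ and a.e. $\tau\ge\sigma$,*

$$
-\frac{d}{d\tau}|x(\tau)|\ge|x(\tau)|+\frac{|\langle x(\sigma),x(\tau)\rangle|}{\kappa\,|x(\tau)|}. \tag{10}
$$

*Then $L\le2r\ln(1+\kappa)$.*

*Proof.* Put $\hat x=x/|x|$ and $c(\sigma,\tau)=|\langle\hat x(\sigma),\hat x(\tau)\rangle|\le1$. Multiplying (10) by $\exp(\tau-\sigma)$ and integrating gives

$$
\int_\sigma^L\exp(\tau-\sigma)\,c(\sigma,\tau)\,d\tau\le\kappa .
$$

The function $F(\tau)=\int_\sigma^\tau c(\sigma,\xi)\,d\xi$ is at most $\tau-\sigma$. Therefore

$$
\exp F(L)-1=\int_\sigma^L\exp(F(\tau))\,c(\sigma,\tau)\,d\tau\le\kappa,
$$

so $\int_\sigma^Lc(\sigma,\tau)\,d\tau\le\ln(1+\kappa)$ for every $\sigma$.

In orthonormal coordinates, let $G=\int_0^L\hat x\hat x^T\,d\tau$. The Cauchy–Schwarz inequality for the eigenvalues of $G$ yields

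$$
L^2=(\operatorname{tr}G)^2\le r\operatorname{tr}G^2=2r\int_0^L\!\!\int_\sigma^Lc(\sigma,\tau)^2\,d\tau\,d\sigma\le2rL\ln(1+\kappa).\qquad∎
$$

We now verify (10) for the allocator, using the slow time $s=\rho t$.

**Lemma 4.5.** *Fix an instance, $\eta\in(0,1)$, $\theta^*\in\Theta^*$ and $\omega\in[0,1)$. Let $s_1\ge\rho t_\rho$ stay bounded as $\rho\to0$, and suppose that $\|\theta^*-\theta^c\|_{\max}\le\omega\beta$ for $s\ge s_1$. If $s_2\ge s_1$ and the solution of (9) has $|\varepsilon(s_2)|>\eta|\varepsilon(0)|$, then*

$$
\int_{s_1}^{s_2}\frac{ds}{2\beta}\le\min\Big\{2r\ln\frac{2}{1-\omega},\ \ln\frac1\eta\Big\}+o(1),
$$

*where $o(1)$ is uniform in $s_2$ and in the function $\beta$.*

*Proof.* Put $k_{ij}=v_i\lambda_jb_j$ and $J(y)=\sum_{i,j}|\langle k_{ij},y\rangle|$. The vectors $k_{ij}$ span $\mathbb R^r$, so $J$ is a norm. Since $\varepsilon=\sum k_{ij}(\theta_{ij}-\theta^*_{ij})$,

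$$
|\langle\varepsilon(s),y\rangle|\le(1+\omega)\beta(s)J(y)\qquad(s\ge s_1,\ y\in\mathbb R^r). \tag{11}
$$

Let $g_{ij}=\langle k_{ij},\varepsilon\rangle$. For $s\ge\rho t_\rho$, Lemma 4.1 gives $\lambda_jY_{ij}=-g_{ij}+O(\rho)$. Thus the clipped input in (9) equals $-\rho\operatorname{sgn}g_{ij}$ unless $g_{ij}=O(\rho)$. In either case, Lemma 2.1 gives

$$
-\theta_{ij}'g_{ij}\ge\frac{\beta|g_{ij}|+\Delta_{ij}g_{ij}}{2\beta}-O(\rho). \tag{12}
$$

The fraction is nonnegative. Summing gives $\langle\varepsilon',\varepsilon\rangle\le O(\rho)$, and therefore $|\varepsilon(s_1)|\le|\varepsilon(0)|+o(1)$.

For $s\ge s_1$ we also have

$$
\sum\Delta_{ij}g_{ij}=|\varepsilon|^2+\sum(\theta^*_{ij}-\theta^c_{ij})g_{ij}\ge|\varepsilon|^2-\omega\beta J(\varepsilon).
$$

Where $|\varepsilon|\ge\eta|\varepsilon(0)|$, the quantity $(1-\omega)J(\varepsilon)$ is bounded below by a positive constant. The error term in (12) can then be absorbed in a constant $\chi=1-O(\rho)$:

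$$
-\langle\varepsilon',\varepsilon\rangle\ge\frac{\chi}{2\beta}\Big(|\varepsilon|^2+(1-\omega)\beta J(\varepsilon)\Big). \tag{13}
$$

In particular, $|\varepsilon|$ cannot cross the level $\eta|\varepsilon(0)|$ upwards after $s_1$. Hence (13) holds throughout $[s_1,s_2]$.

Introduce the time $\tau=\chi\int_{s_1}^s ds'/(2\beta)$, and let $L$ be its value at $s_2$. Since $\beta$ is nondecreasing, (11) and (13) imply (10) with $\kappa=(1+\omega)/(1-\omega)$. Lemma 4.4 gives $L\le2r\ln(2/(1-\omega))$. Also, $d|\varepsilon|/d\tau\le-|\varepsilon|$ gives $L\le\ln(1/\eta)+o(1)$. ∎

The lemma shows that the bounds should be comparable to the required parameter change. That change is unknown, so we let the bounds grow more slowly than the parameters can move.

**Theorem 4.6.** *Let $S$ be symmetric. Use (9) with*

$$
\theta^c=\theta(0),\qquad \beta(t)=\min\Big\{\bar\beta,\ \frac{\rho(1+t)}{2N}\Big\},\qquad N\ge\min\Big\{2r\ln6,\ \ln\frac1\eta\Big\}.
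$$

*For every instance whose required parameter change $d=\rho T^*$ satisfies $3d/2\le\bar\beta$,*

$$
\limsup_{\rho\to0}\frac{T_\eta}{T^*}\le3\exp(1)\,N .
$$

*In particular, the single choice $N=3.6r$ gives $T_\eta\le30rT^*$ for every such instance, every $\eta$, and all sufficiently small $\rho$.*

*Proof.* Let $\theta^*$ attain the minimum in the definition of $T^*$. Apply Lemma 4.5 with $s_1=3Nd$ and $\omega=2/3$. Since $2\beta\le(s+\rho)/N$, every $s_2\ge s_1$ with $|\varepsilon(s_2)|>\eta|\varepsilon(0)|$ satisfies

$$
N\ln\frac{s_2+\rho}{s_1+\rho}\le N+o(1).
$$

Thus $\rho T_\eta\le3\exp(1)Nd+o(1)$. Finally, $2\ln6<3.6$ and $10.8\exp(1)<30$. ∎

**Remark 2.** Suppose that $S$ is symmetric and the magnitude limits leave the room required in Theorem 4.6. By Theorem 4.2 and Corollary 4.3(a), the best asymptotic factor valid for all accuracies lies between $r$ and $30r$. For a prescribed $\eta\le1/20$, Corollary 4.3(b) and Theorem 4.6 show that it is $\min\{r,\ln(1/\eta)\}$ up to absolute constants.

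### 4.3. Projection with fixed bounds

We now take a constant half-width $\beta=W/2$. An instance has *margin* $\mu>0$ if some $\theta^*\in\Theta^*$ satisfies $\|\theta^*-\theta^c\|_{\max}\le\beta-\mu$. The usual assumption that the ideal parameter lies outside the tolerance layer gives margin $\zeta$.

Lemma 4.5 will give a recovery time of order $r(W/\rho)\ln(W/\mu)$. To show that this whole product is needed, we study the limit of (9) as $\rho,\zeta\to0$.

A *configuration* consists of finitely many vectors $k_j$ spanning a Euclidean space, and targets $w_j^*\in(0,1)$. Its margin is $\mu_0=\min_j\min\{w_j^*,1-w_j^*\}$. Write

$$
x=\sum_jk_j(w_j-w_j^*),\qquad g_j=\langle k_j,x\rangle .
$$

An *ideal motion* is a family of 1-Lipschitz functions $w_j:[0,\infty)\to[0,1]$ with $w_j(0)=1$ such that, a.e.,

$$
w_j'=-1\ \text{ if } g_j>0,\ w_j>0;\qquad w_j'=1\ \text{ if } g_j<0,\ w_j<1. \tag{14}
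$$

The conditions in (14) are open, so ideal motions form a compact set under locally uniform convergence.

We have $-w_j'g_j\ge w_jg_j$ when $g_j>0$, and $-w_j'g_j\ge(w_j-1)g_j$ when $g_j<0$. Summing gives

$$
-\langle x',x\rangle\ge|x|^2+\mu_0\sum_j|g_j|. \tag{15}
$$

Hence $x$ reaches zero at a finite time, called the *duration* of the motion, and stays there.

In the following configuration, each arrival of a strong actuator at its bound reverses the motion of the weaker ones.

**Lemma 4.7.** *For every integer $M\ge3$ there is a planar configuration with margin $4^{-M}/20$ in which every ideal motion has duration $T>M/3$. Moreover, the second coordinate of $x$ is positive on $[0,T)$.*

*Proof.* For $1\le j\le M$, set

$$
\lambda_j=4^{-j},\quad \sigma_j=(-1)^{j-1},\quad a_j=a(2-j/M),\quad k_j=\lambda_j(\sigma_j,a_j),\quad w_j^*=\mu_0=\lambda_M/20,
$$

where $a>0$ is sufficiently small in terms of $M$. Write $x=(p,q)$, so that $g_j=\lambda_j(\sigma_jp+a_jq)$. Note that $a\le a_j<2a$, $\sum\lambda_j<1/3$ and $|q|\le2a/3$.

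*Step 1: the error enters a thin cone.* Initially $p>2aq>0$. While this holds, every even-indexed $g_j$ is negative, so the corresponding $w_j$ stays at one. In particular, $q\ge a(\lambda_2-2\mu_0/3)>0$. This stage therefore ends at a time $t_0<T$ with $p=2aq$.

Wherever $|p|>2a|q|$, each $g_j$ has the sign of $\sigma_jp$. There,

$$
(|p|-2a|q|)'\le-(1-4a^2)\sum_j\lambda_j|w_j'|\le0 .
$$

Thus $|p|\le2a|q|=O(a^2)$ after $t_0$. It follows that $q$ cannot vanish before $x$ does, so $q>0$ on $[0,T)$.

*Step 2: some signal vanishes at nearly all times.* Consider a maximal subinterval of $[t_0,T]$ on which $g_j\ne0$. There $w_j'=-\operatorname{sgn}g_j$ until $w_j$ reaches the corresponding bound, and $w_j'=0$ afterwards. The integral of $w_j'g_j'$ over this interval is therefore at most the value of $|g_j|$ at its left endpoint. That value is zero unless the endpoint is $t_0$. Hence

$$
\int_{t_0}^T|x'|^2=\sum_j\int_{t_0}^Tw_j'g_j'\le\sum_j|g_j(t_0)|=O(a^2).
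$$

Let $E$ be the set of times in $[t_0,T)$ at which no $g_j$ vanishes. A.e. on $E$, all $w_j'$ belong to $\{0,\pm1\}$, and by (15) they are not all zero. Thus $|p'|\ge2\lambda_M/3$ there, and $E$ has measure $O(a^2)$.

*Step 3: the signs outside $E$.* At a.e. other time in $[t_0,T)$, some index $l$ has $g_l=g_l'=0$. Then

$$
g_i=\lambda_i(a_i-\sigma_i\sigma_la_l)\,q .
$$

So $g_i>0$ for $i<l$, while the $g_i$ with $i>l$ are nonzero and alternate in sign.

Moreover, $w_i=0$ for all $i<l$. Otherwise, let $i<l$ be the first index with $w_i>0$. Then $w_i'=-1$, and all earlier derivatives vanish. The $i$th term of

$$
g_l'/\lambda_l=\sum_j\lambda_j(\sigma_j\sigma_l+a_ja_l)\,w_j'
$$

has absolute value at least $\lambda_i(1-4a^2)$. The later terms total at most $\lambda_i(1+4a^2)/3$, which contradicts $g_l'=0$.

*Step 4: counting reversals.* Let $\tau_j$ be the first time, not before $t_0$, at which $\sum_{i<j}\lambda_iw_i\le\mu_0$. The equation $q(T)=0$ implies $\sum_i\lambda_iw_i(T)\le2\mu_0/3$. Hence

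$$
t_0=\tau_1\le\dots\le\tau_M\le T .
$$

At $\tau_j$, use $p=O(a^2)$, $\lambda_{j+1}+\lambda_{j+3}+\dots\le4\lambda_j/15$ and $|\sum_i\sigma_i\lambda_i|\le1/4$. These give

$$
w_j(\tau_j)\le\frac4{15}+\frac{5\mu_0}{4\lambda_j}+O(a^2)\le\frac4{15}+\frac1{16}+O(a^2)\le0.33. \tag{16}
$$

Let $j<M$. A.e. on $[t_0,\tau_j)\setminus E$, the index of Step 3 satisfies $l<j$, since otherwise the sum defining $\tau_j$ would be zero. Thus $g_j$ and $g_{j+1}$ have opposite signs. If also $w_j+w_{j+1}<1$, one of the two functions increases at unit speed, so their sum does not decrease.

This sum is at least one at $t_0$, because one of the indices is even. It is therefore at least $1-O(a^2)$ at $\tau_j$. By (16),

$$
w_{j+1}(\tau_j)\ge0.67-O(a^2),\qquad w_{j+1}(\tau_{j+1})\le0.33,
$$

so $\tau_{j+1}-\tau_j>1/3$. Finally, (16) gives $\tau_1\ge0.67$, and hence $T>M/3$. ∎

Such configurations can be made to run one after another with arbitrarily little loss of margin.

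**Lemma 4.8.** *For $r\ge2$ and $M\ge3$ there is a configuration in $\mathbb R^r$, with margin greater than $4^{-M-3}$, in which every ideal motion has duration greater than $\lfloor r/2\rfloor M/3$. In addition, $x\ne0$ when all $w_j=1/2$.*

*Proof.* Lemma 4.7 treats $r=2$. An extra orthogonal axis with its own actuator cannot shorten the duration, so it suffices to show how to add two dimensions.

Let $(\tilde k_l,\tilde w_l^*)$ have margin greater than $4^{-M-3}$ and all durations greater than $\tilde T$. Let $(k_j,w_j^*)$ be the configuration of Lemma 4.7, and put $\mathbf q=(0,1)$. For small $\delta>0$, take the vectors $(k_j,0)$ and $\delta(-\mathbf q,\tilde k_l)$, with error

$$
(X,\ \delta\tilde x),\qquad X=x+\delta\,\mathbf q\sum_l(1-\tilde w_l).
$$

This error vanishes at $\tilde w=\tilde w^*$ and some $w=w^*+O(\delta)$, so the margin requirement holds. When all variables equal $1/2$, the second coordinate of $X$ is positive. Up to positive factors, the signals of the two groups are

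$$
\langle k_j,X\rangle\qquad\text{and}\qquad-\langle\mathbf q,X\rangle+\delta\langle\tilde k_l,\tilde x\rangle .
$$

Suppose that, along a sequence $\delta\to0$, there are ideal motions of duration at most $M/3+\tilde T$. Pass to a locally uniform limit. Its first group is an ideal motion of Lemma 4.7, with duration $T>M/3$. Since $q>0$ before $T$, the second group stays at one until $T$.

For each small $\delta$, the derivation of (15) applies to the first group, with a target within $O(\delta)$ of $w^*$. The second group contributes only $O(\delta)$ to $X'$. Hence $|X|'\le-c$ wherever $X\ne0$, with $c>0$ independent of $\delta$. As $X(T)\to0$, the vector $X$ vanishes identically from time $T+o(1)$ onwards.

From that time, the second group receives exactly the signs of its own configuration. The limit $\tilde w(T+\cdot)$ is thus an ideal motion, and $\tilde x\ne0$ on $[0,T+\tilde T]$. This contradicts $\tilde x(M/3+\tilde T)=0$. ∎

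**Theorem 4.9.** *Let $S$ be symmetric, and use (9) with fixed bounds of width $W$.*

*(a) Every instance with margin $\mu$ satisfies, for every tolerance and every $\eta$,*

$$
\limsup_{\rho\to0}\rho T_\eta\le W\min\Big\{2r\ln\frac W\mu,\ \ln\frac1\eta\Big\}.
$$

*(b) Let $r\ge2$, $\theta^c=0$ and $\mu=4^{-M-3}W$ for an integer $M\ge3$. There are an instance with margin $\mu$ and an $\eta>0$ such that, for all sufficiently small $\rho$ and $\zeta$,*

$$
\rho T_\eta\ge\frac{rW}{25}\ln\frac W\mu .
$$

*Proof.* (a) Apply Lemma 4.5 with $s_1=\rho t_\rho$ and $\omega=1-2\mu/W$.

(b) Place the configuration of Lemma 4.8 in $(\mathbb R^r,\langle\cdot,\cdot\rangle)$. A common scaling and isometry of the $k_j$ leaves its ideal motions unchanged. We may therefore arrange that the nonzero vector $W\sum_jk_j(w_j^*-1/2)$ equals $v=(1,0,\dots,0)^T$.

Choose $B$ and $\Lambda$ with $\lambda_jb_j=k_j$, and let $e(0)=0$. Put $\theta_{1j}=W(w_j-1/2)$ with $w_j(0)=1$. The other rows of $\theta$ start at zero and do not move. The instance has margin $\mu$, and $\varepsilon=Wx$.

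Use the time $\rho t/W$. As $\rho,\zeta\to0$, every sequence of solutions has a locally uniformly convergent subsequence. Consider a positive time at which the limit satisfies one of the conditions in (14). Near that time, the clipping is eventually saturated with the appropriate sign, by Lemma 4.1, and the projection is eventually inactive. The limit is therefore an ideal motion.

Let $T_0=\lfloor r/2\rfloor M/3$. By compactness, there is $\eta\in(0,1)$ such that all ideal motions have $|x(T_0)|\ge2\eta|x(0)|$. Hence $\rho T_\eta\ge WT_0$ for small $\rho$ and $\zeta$. Finally,

$$
T_0\ge\frac{r(M+3)}{18}=\frac{r\ln(W/\mu)}{18\ln4}\ge\frac r{25}\ln\frac W\mu.\qquad∎
$$

**Remark 3.** Theorem 4.2 covers every trajectory of projection type, whereas Theorem 4.9(b) concerns the law (9). Neither restricts an allocator that identifies $\Lambda$ and then moves parameters against the sign of $Y$.

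## 5. Application examples

### 5.1. ADMIRE model

The ADMIRE matrix used by Tohidi and Yildiz (2020) is

$$
B=\begin{bmatrix}0&-4.2423&4.2423&1.4871\\1.6532&-1.2735&-1.2735&0.0024\\0&-0.2805&0.2805&-0.8823\end{bmatrix}.
$$

Its columns belong to the canard, the right elevon, the left elevon and the rudder. Let $A_m$ and $Q$ be multiples of the identity, normalized so that $S=I$. The negated rudder column, the left elevon column and the canard column are independent, with Gram matrix

$$
H\approx\begin{bmatrix}2.990&-6.058&-0.004\\-6.058&19.698&-2.105\\-0.004&-2.105&2.733\end{bmatrix}.
$$

They form a chain of length three. With this weighting, no projection algorithm can therefore guarantee a factor below $3$ on this aircraft.

For example, (5) holds with $\delta=0.2$ and effectiveness values $1$, $0.06$ and $0.009$ for these three surfaces. If the right elevon has almost completely failed, then $T_\eta\ge2.3T^*$ for the resulting instance and small $\eta,\rho$. These are severe faults, so the example describes the worst case rather than typical operation.

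### 5.2. One redundant actuator

One might try to remove the obstruction by matching the weighting to the plant. A natural choice is $S=(BDB^T)^{-1}$ with $D$ positive diagonal, which decouples the actuators when $m=r$.

Let $m=r+1$, and suppose that every $r$ columns of $B$ are independent. Then

$$
D^{1/2}B^TSBD^{1/2}=I-zz^T,
$$

where $z$ is a unit null vector of $BD^{1/2}$. No entry of $z$ is zero, so all entries are positive after sign changes of the columns. All off-diagonal entries of $B^TSB$ are then negative, and $B$ contains a chain of length $r$. A single redundant actuator thus forces the factor $r$ for every such weighting.

## 6. Summary

The recovery time of rate-limited projection algorithms is analysed for constant commands, symmetric error weighting and small rate limits. Preserving the sign of each update costs a worst-case factor of at least $r$ over the minimum time. Expanding bounds attain the factor $30r$ when the magnitude limits leave enough room. With fixed bounds and $r\ge2$, the worst-case time of the clipped conventional operator, taken over instances, accuracies and tolerances, has order $r(W/\rho)\ln(W/\mu)$ for small relative margins.

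The exact constants and the extension to time-varying commands remain open. It is also open whether one plant forces a factor of order $r$ for all weightings at once, without the compactness assumption of Corollary 4.3.
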